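# DriftCD: Safely Skipping Coordinate Updates Within a Constant Factor of Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

StingyCD speeds up coordinate descent (CD) by skipping updates that a stored reference vector proves to be zero. Its savings depend on when the reference is replaced, a choice that has so far been left to a heuristic. We ask whether an algorithm can do about as well as the best choice in hindsight. For StingyCD itself the answer is no: with $m$ coordinates, every online schedule can lose a factor $\Omega(m)$. The answer becomes yes if the reference is allowed to drift. We propose DriftCD and DriftCD+, deterministic algorithms that reproduce CD's iterates exactly and skip in constant time. On every problem and for every coordinate order, DriftCD+ is within a constant factor of any scheme that moves one reference with full knowledge of the future, provided that scheme's tests must pass with a relative margin $\eta>0$. The factor is polynomial in $1/\eta$ and depends on nothing else. We also prove that it must grow at least like $1/\eta$, so the margin cannot be removed.

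## 1. Introduction

On sparse problems, coordinate descent spends much of its time confirming that a weight equal to zero should stay there. StingyCD (Johnson & Guestrin, 2017) avoids many of these computations. It stores an earlier residual vector, called the reference, along with the distance from the reference to each region in which a coordinate becomes active. While the residual stays close to the reference, an update can be ruled out in constant time.

As the residual moves, the reference becomes less useful. Replacing it takes a full pass over the data, so Johnson and Guestrin use a timer that keeps these passes below a fifth of the running time. This limits the time spent on replacing the reference. It does not limit the time lost to a poor one.

Skipping is safe, so the iterates are the same for every choice of reference. Each run therefore has a well-defined best choice in hindsight. In this work, we ask how close an algorithm can come to that choice without knowing the future.

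Changing the timer is not enough. We give problems on which every online schedule for StingyCD is, up to a constant, as slow as never skipping, while the best schedule is $\Omega(m)$ times cheaper.

For this reason, we propose DriftCD, which has no schedule. After each wasted update, DriftCD moves its reference a little and recomputes a single threshold. Moving weakens the other thresholds, and DriftCD stops when this damage is comparable to the cost of the update it just wasted. DriftCD costs at most 75 times as much as any clairvoyant scheme whose tests must pass by a factor of ten. A refinement, DriftCD+, achieves a constant ratio when ten is replaced by any number greater than one.

These guarantees need no assumption on dimension, conditioning, sparsity or coordinate order. The competing scheme may place its reference anywhere, including at the unknown optimal residual. To our knowledge, they are the first competitive guarantees for safe skipping in CD.

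## 2. DriftCD for nonnegative Lasso

We present DriftCD for the problem

$$\underset{\mathbf x\in\mathbb R^m,\ \mathbf x\ge0}{\text{minimize}}\quad \tfrac12\|\mathbf A\mathbf x-\mathbf b\|^2+\lambda\langle\mathbf 1,\mathbf x\rangle, \tag{P}$$

where $\lambda>0$ and $\mathbf A\in\mathbb R^{n\times m}$ has nonzero columns $\mathbf A_j$. Other objectives appear in §4. We write $c_j=\mathrm{NNZ}(\mathbf A_j)$ for the number of nonzero entries of column $j$, which is the cost of an inner product with it.

### 2.1. Coordinate descent

Define the *slack* of coordinate $j$ at a point $\mathbf z\in\mathbb R^n$ as

$$s_j(\mathbf z)=\frac{\lambda-\langle\mathbf A_j,\mathbf z\rangle}{\|\mathbf A_j\|}.$$

This function is 1-Lipschitz. CD starts at $\mathbf x=\mathbf 0$ and maintains the residual $\mathbf r=\mathbf b-\mathbf A\mathbf x$. Each iteration selects a coordinate $i$ and adds

$$\delta=\max\{-x_i,\ -s_i(\mathbf r)/\|\mathbf A_i\|\}$$

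to $x_i$. In particular, $\delta=0$ whenever $x_i=0$ and $s_i(\mathbf r)\ge0$. An *instance* consists of a problem (P) and a sequence of selected coordinates $i_1,\dots,i_T$.

### 2.2. Reference schemes and the best choice in hindsight

A *reference scheme* runs alongside CD. It holds a reference $\mathbf z\in\mathbb R^n$ and the total distance $L$ that $\mathbf z$ has traveled. It may perform two operations at any time:

- **Move** $\mathbf z$ to any point, adding the distance to $L$. This is free.
- **Evaluate** a coordinate $j$ by storing $\sigma_j\leftarrow s_j(\mathbf z)$ and $L_j\leftarrow L$. This costs $c_j$.

Initially $\sigma_j=-\infty$ and $L_j=0$. Let $\ell_j=L-L_j$. Once $j$ has been evaluated,

$$|s_j(\mathbf z)-\sigma_j|\le\ell_j. \tag{1}$$

The scheme skips an update of coordinate $i$ if

$$x_i=0\quad\text{and}\quad\|\mathbf r-\mathbf z\|+\ell_i\le\sigma_i. \tag{2}$$

Otherwise it computes the update, which costs $c_i$. The scheme's $\mathrm{cost}$ is the total for evaluations and computed updates.

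StingyCD is the special case that uses only *refreshes*. A refresh moves $\mathbf z$ to the current residual and evaluates all coordinates. One refresh occurs at the start, and a *schedule* specifies the others. Another special case keeps $\mathbf z=\mathbf r$ and lowers every stored slack by the length of each step, as in the accelerated $k$-means algorithm of Elkan (2003).

For $\eta\in(0,1)$, let $\mathrm{cost}_\eta$ be a scheme's cost when (2) is replaced by the stricter test

$$x_i=0\quad\text{and}\quad\|\mathbf r-\mathbf z\|+\ell_i<(1-\eta)\sigma_i. \tag{3}$$

We call $\eta$ the *margin*. We define $\mathrm{OPT}_\eta$ as the minimum of $\mathrm{cost}_\eta$ over all sequences of moves and evaluations, chosen with knowledge of the whole instance.

A scheme is *online* if its actions do not depend on coordinates that have not yet been selected. An online scheme may be randomized, and it may know $\mathbf A$, $\mathbf b$ and $\lambda$ in full.

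### 2.3. Wear

Call a computed update *wasted* if $x_i=0$ and $s_i(\mathbf r)>0$. A wasted update suggests moving $\mathbf z$ toward $\mathbf r$. The difficulty is deciding how far, since any move increases $\ell_j$ for every $j$.

Let $w_j$ be the value of $s_j(\mathbf r)$ at the latest wasted update of coordinate $j$. Given a constant $M$, we define the *wear* of coordinate $j$ as

$$p_j=\min\{M,\ \ell_j/w_j\},$$

with $p_j=M$ until the first such update. Coordinates with little slack wear out quickly. Once they are worn out, further movement does them no more harm. DriftCD measures the price of a move by the increase in the *total wear*, $\sum_jc_jp_j$.

### 2.4. DriftCD definition and guarantees

DriftCD is Algorithm 1 with $M=6/5$. Its *route* leads from $\mathbf z$ straight toward $\mathbf r$ and ends as soon as $\|\mathbf z-\mathbf r\|\le w/5$. The route may be empty.

**Algorithm 1** DriftCD for solving (P)

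```
initialize x ← 0; r ← b; z ← b; L ← 0; σ_j ← −∞ and L_j ← 0 for all j
for t = 1, 2, …, T do
    i ← get_next_coordinate()
    if x_i = 0 and ‖r − z‖ + ℓ_i ≤ σ_i then continue

    w ← s_i(r)
    if x_i = 0 and w > 0 then
        # Wasted update:
        move z along the route, stopping early once
            the total wear has grown by (3/2)·M·c_i
        evaluate i;  w_i ← w
    else
        δ ← max{−x_i, −w/‖A_i‖}
        x_i ← x_i + δ;  r ← r − δ·A_i
return x
```

Although §2.2 makes moves free, DriftCD's own moves are cheap to carry out. We count arithmetic operations on real numbers, including square roots.

**Theorem 2.1** (Safeness and time complexity of DriftCD). *DriftCD produces the same iterates as CD. With column norms cached and $O(n+m)$ extra memory, it can be implemented so that*

- *a skipped update takes $O(1)$ time;*
- *a computed update takes $O(c_i)$ time, plus $O(\log m)$ amortized time if it is wasted.*

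The proof is in Appendix A. In particular, if every column has $\Omega(\log m)$ nonzeros, the iterations take $O(T+\mathrm{cost})$ time in total. Our next theorem, proved in Appendix B, bounds the cost.

**Theorem 2.2** (DriftCD competes with hindsight). *On every instance,*

$$\mathrm{cost}(\mathrm{DriftCD})\le75\cdot\mathrm{OPT}_{9/10}.$$

The proof tracks the wear that each coordinate would have if $\mathbf z$ traveled to the competitor's reference. When DriftCD wastes an update that the competitor skips, its route approaches that reference. The wear it causes is then wear that the proof has already counted.

## 3. Competing at every margin with DriftCD+

Theorem 2.2 requires the competitor's tests to pass by a factor of ten. To handle a small margin, it is not enough to approach $\mathbf r$. The references that satisfy $\|\mathbf r-\mathbf z\|\le s_i(\mathbf z)$ fill a paraboloid with focus $\mathbf r$, and the competitor's reference may lie far along its axis. DriftCD+ adds a step that uses this shape.

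### 3.1. A route with two legs

Given $\eta\in(0,1)$, DriftCD+ is Algorithm 1 with $M=160/\eta^3$ and the following route.

1. Move straight toward $\mathbf r$ until $\|\mathbf z-\mathbf r\|\le2w/\eta$.
2. Let $e=\|\mathbf z-\mathbf r\|$. If $e\ge(1-\eta/4)\,s_i(\mathbf z)$, move a distance $\eta e/16$ in the direction of $-\mathbf g$, where

$$\mathbf g=\frac{\mathbf z-\mathbf r}{e}+\Big(1-\frac\eta2\Big)\frac{\mathbf A_i}{\|\mathbf A_i\|}.$$

Since $s_i(\mathbf z)\ge w-e$, the condition in the second leg implies $e\ge w/3>0$. Also, $\eta/2\le\|\mathbf g\|\le2$. The route is therefore well defined. The following is our main result.

**Theorem 3.1** (DriftCD+ competes at every margin). *For every $\eta\in(0,1)$, DriftCD+ satisfies Theorem 2.1, and on every instance*

$$\mathrm{cost}(\mathrm{DriftCD+})\le K(\eta)\cdot\mathrm{OPT}_\eta,$$

*where $K(\eta)=O(\eta^{-7})$ depends only on $\eta$.*

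We prove the bound in Appendix C. It holds for each coordinate sequence, so it also covers random and adaptive selection rules.

One competitor places its reference at the optimal residual $\mathbf r^\star$, evaluates every coordinate once, and never moves again. Writing out its cost gives a comparison with an algorithm that is handed the solution.

**Corollary 3.2** (Matching an oracle). *Let $\mathcal T$ be the set of iterations that begin with $x_{i_t}\ne0$ or with $\|\mathbf r-\mathbf r^\star\|\ge(1-\eta)s_{i_t}(\mathbf r^\star)$. Then*

$$\mathrm{cost}(\mathrm{DriftCD+})\le K(\eta)\Big(\mathrm{NNZ}(\mathbf A)+\sum_{t\in\mathcal T}c_{i_t}\Big).$$

### 3.2. The margin is necessary

No bound of this kind holds at $\eta=0$, even if the competitor is restricted to StingyCD.

**Theorem 3.3** (Price of a small margin). *For every $\eta\in(0,1/8]$, there are a problem (P), a random coordinate sequence, and a number $C>0$ with the following properties. For every outcome, some StingyCD schedule has $\mathrm{cost}_\eta\le C$. Every online reference scheme has expected cost at least $C/(80\eta)$.*

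The proof is in Appendix D. By Theorems 3.1 and 3.3, the best achievable ratio is bounded above and below by powers of $1/\eta$.

## 4. Extending DriftCD to other objectives

Appendices B and C do not use the rule that generates the residuals. They need only that each $s_j$ is concave and 1-Lipschitz. In the definition of $\mathbf g$, we then replace $\mathbf A_i/\|\mathbf A_i\|$ by the negative of a supergradient of $s_i$ at $\mathbf z$.

### 4.1. General Lasso and smooth losses

For the penalty $\lambda\|\mathbf x\|_1$, take $s_j(\mathbf z)=(\lambda-|\langle\mathbf A_j,\mathbf z\rangle|)/\|\mathbf A_j\|$. For a smooth convex loss that is a sum over examples, let $\mathbf r$ hold the negative derivatives of the terms. An update of coordinate $i$ changes at most $c_i$ entries of $\mathbf r$. Thus the bookkeeping of Appendix A still takes $O(c_i)$ time, and the same ratios hold.

### 4.2. Linear support vector machines

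The dual problem minimizes $\frac12\|\mathbf A\mathbf x\|^2-\langle\mathbf 1,\mathbf x\rangle$ over a box. Let $\mathbf r=\mathbf A\mathbf x$. The slack of coordinate $j$ is $(\langle\mathbf A_j,\mathbf z\rangle-1)/\|\mathbf A_j\|$ at the lower bound, and its negative at the upper bound. We treat these as two coordinates. A competitor can evaluate both with one inner product, so the ratios at most double.

## 5. Related work

DriftCD draws on methods for skipping computations and on online algorithms with movement costs.

### 5.1. Safe skipping and screening

The ball test is due to Johnson & Guestrin (2017), who prove that it is safe and bound the time of each iteration. Fujiwara et al. (2016) and Stich et al. (2017) also maintain inexpensive bounds to prioritize coordinates. Safe screening (El Ghaoui et al., 2012; Fercoq et al., 2015) certifies zeros of the solution instead of zero updates.

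Lowering a stored bound by the distance traveled is the technique of Elkan (2003). Newling & Fleuret (2016) tighten it by measuring distances to many stored past iterates. Test (2) combines these two kinds of bound while storing only one vector. Our contribution is the rule for moving that vector and its comparison with hindsight.

### 5.2. Online tracking and chasing

Yi & Zhang (2012) give competitive algorithms for tracking a moving point to one prescribed tolerance. Bienkowski & Schmid (2010) charge a penalty for tracking error and obtain ratios that grow with the price of a refresh. Mount et al. (2004) and Cho et al. (2009) study how to maintain geometric certificates under unpredictable motion. In our setting, $m$ different tolerances share one reference, and they change with its position.

Closest to our negative results, Usami (2026) proves lower bounds for tracking when a reset must copy the current observation. Theorem 6.1 shows an obstruction of this kind on actual CD trajectories. The opening tour in the proof of Theorem 3.3 plays the same role as a prefix in Usami's construction.

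Balancing the cost of moving against the cost of staying is a known principle (Bansal et al., 2015; Chen et al., 2018), and our second leg is a relaxation step in the style of Agmon (1954). For chasing general convex sets, the ratio must grow with the dimension (Friedman & Linial, 1993). Chen et al. obtain a dimension-free ratio for costs that grow at least linearly. In those problems, both players pay for movement in the same fixed norm. Here the price of a move depends on each scheme's own past evaluations, so the two schemes face different prices. The potential in Appendix B is designed to compare them.

## 6. Comparisons with StingyCD

This section shows that no schedule gives StingyCD a similar guarantee. Both theorems use round-robin orders, hold for infinitely many $m$, and are proved in Appendix D.

### 6.1. Online schedules

**Theorem 6.1** (No online schedule competes). *There are a problem (P) with $n=3$ and two round-robin orders with the following properties. For each order, some StingyCD schedule has $\mathrm{cost}_{1/2}\le8m$. If a fair coin selects the order, every online schedule has expected cost at least $m^2/16$.*

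On these instances, CD without skipping costs at most $m^2$. By Theorem 3.1, DriftCD+ with $\eta=1/2$ costs $O(m)$.

### 6.2. Clairvoyant schedules

A drifting reference can also be much better than the best schedule.

**Theorem 6.2** (Drifting can beat every schedule).

*(a) There are instances on which DriftCD+ with $\eta=1/2$ costs $O(m)$, while every StingyCD schedule costs $\Omega(m^2)$.*

*(b) There are instances on which DriftCD costs $O(m)$, while every StingyCD schedule costs $\Omega(m^{3/2})$.*

In (a), the residual oscillates around a good reference without visiting it. In (b), the residual moves steadily, and only a few thresholds need frequent attention.

## 7. Discussion

We asked whether the reference in safe coordinate skipping can be managed nearly as well as in hindsight. Full refreshes cannot achieve this. A drifting reference achieves it at every positive margin, and no online scheme has a bounded ratio at margin zero.

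Several questions remain. There is a gap between the bounds $\Omega(\eta^{-1})$ and $O(\eta^{-7})$, and our constant in $K(\eta)$ is very large. We have not run experiments, so we make no claim about practical speed-ups. Finally, our competitors hold one reference. Several references can help when the residual cycles among distant points, and we do not know what ratio is achievable against such schemes.

## A. Proof of Theorem 2.1

The proof covers both DriftCD and DriftCD+.

**Safeness.** If (2) holds, then (1) gives $s_i(\mathbf r)\ge\sigma_i-\ell_i-\|\mathbf r-\mathbf z\|\ge0$. Since $x_i=0$, we have $\delta=0$.

**Storing the reference.** We use a standard scaling device (see Shalev-Shwartz et al., 2007). Store $\mathbf z-\mathbf r$ as $\beta\mathbf u$ with a scalar $\beta>0$, and cache its norm. Test (2) then takes $O(1)$ time.

Each CD update and each leg of a route changes $\mathbf z-\mathbf r$ into $\zeta(\mathbf z-\mathbf r)+\xi\mathbf A_i$ for scalars $\zeta$ and $\xi$. In every case $\zeta>0$:

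- a CD update has $\zeta=1$;
- a move toward $\mathbf r$ stops at a positive distance from $\mathbf r$;
- the second leg has $\zeta\ge1-\eta/(16\|\mathbf g\|)\ge7/8$.

We multiply $\beta$ by $\zeta$ and then add $(\xi/\beta)\mathbf A_i$ to $\mathbf u$. The new norm, the value $s_i(\mathbf z)$, and $\|\mathbf g\|$ all follow from $\langle\mathbf A_i,\mathbf u\rangle$ and cached scalars. This takes $O(c_i)$ time.

**Finding the stopping point.** During a move, total wear is a piecewise linear function of $L$. Its slope is the sum of $c_j/w_j$ over coordinates with $p_j<M$. We store this slope, and we keep the breakpoints $L_j+Mw_j$ of these coordinates in a balanced search tree. A move removes the breakpoints that it passes, and an evaluation replaces or inserts one breakpoint. This takes $O(\log m)$ amortized time per wasted update. ∎

## B. Proof of Theorem 2.2

We first prove a lemma that applies to any route.

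### B.1. Setup

Fix $\eta$ and a scheme that attains $\mathrm{OPT}_\eta$, which we call the *rival*. We may assume that in each iteration the rival performs its operations first, before either scheme tests the update. Let $\hat{\mathbf z}$ be its reference, and let $\rho_j$ and $\hat\ell_j$ be its values of $\sigma_j$ and $\ell_j$. Define

$$\nu_j=(1-\eta)\rho_j-\hat\ell_j,\qquad D=\|\mathbf z-\hat{\mathbf z}\|,\qquad d=\|\mathbf r-\hat{\mathbf z}\|,\qquad e=\|\mathbf r-\mathbf z\|.$$

The rival skips exactly when $x_i=0$ and $d<\nu_i$.

Call an iteration *missed* if the rival skips it and Algorithm 1 does not. In a missed iteration $\rho_i>0$, and $w=s_i(\mathbf r)$ satisfies $|w-\rho_i|\le d+\hat\ell_i<(1-\eta)\rho_i$. Thus

$$\eta\rho_i<w<(2-\eta)\rho_i. \tag{4}$$

In particular, every missed iteration is wasted. Applying (1) to the rival also gives

$$d<\nu_i\le(1-\eta)(\rho_i-\hat\ell_i)\le(1-\eta)s_i(\hat{\mathbf z}). \tag{5}$$

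Call coordinate $j$ *paired* if three conditions hold: Algorithm 1 last evaluated $j$ in a missed iteration, the rival has not evaluated $j$ since, and $\nu_j>0$. By (4), every paired coordinate satisfies

$$\eta\rho_j<w_j<(2-\eta)\rho_j. \tag{6}$$

Finally, suppose $i$ is paired at the start of a missed iteration. Test (2) failed, so $e+\ell_i>\sigma_i$. Moving $\mathbf z$ cannot decrease $e+\ell_i$. With (1), this shows that at every point of the route,

$$2\ell_i>s_i(\mathbf z)-e. \tag{7}$$

### B.2. The amortization lemma

**Lemma B.1.** *Let $\gamma,R,\theta>0$. Suppose that in every missed iteration:*

1. *$D$ decreases along the route by at least $\gamma$ per unit length;*
2. *at the end of the route, $D+\nu_i\le R\rho_i$;*
3. *if $i$ is paired, then $\ell_i\ge\theta w_i$ at the end of the route.*

*Let $\Gamma=1/(\gamma\eta)$ and $\mu=\min\{2\theta,M/2\}$. If $M\ge2\Gamma R$, the cost of Algorithm 1 is at most*

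$$\Big(2+\big(16+9(2-\eta)\Gamma\big)\frac M\mu\Big)\mathrm{OPT}_\eta.$$

*Proof.* For paired $j$, define

$$y_j=\Gamma\,\frac{D+\nu_j}{\rho_j},\qquad P_j=\min\{M,\ p_j+y_j\}.$$

For unpaired $j$, define $P_j=M$. The potential is

$$\Phi=\sum_jc_j\phi_j,\qquad\phi_j=3P_j-p_j.$$

Since $0\le p_j\le P_j\le M$, we have $0\le\phi_j\le3M$. A change to $\mathbf x$ or $\mathbf r$ does not affect $\Phi$. We bound the effect of each remaining event.

**The rival's operations.** A move by the rival increases $D$ by at most its length and decreases each $\nu_j$ by exactly its length. Hence $\phi_j$ can increase only if $j$ becomes unpaired.

The rival unpairs $j$ either by making $\nu_j\le0$ or by evaluating $j$ again. In the first case, it cannot skip $j$ before its next evaluation of $j$, so $j$ stays unpaired until then. Each of the rival's evaluations of $j$ is therefore followed by at most one such unpairing, up to and including the next one. The total increase in $\Phi$ is at most $3M$ times the rival's evaluation cost.

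**A wasted iteration that is not missed.** Here the rival pays $c_i$. Consider the move made by Algorithm 1. While $j$ is unpaired or $p_j=M$, the value $P_j=M$ is constant, so $\phi_j$ does not increase. Otherwise $p_j$ grows at rate $1/w_j$, and by (6), $P_j$ grows at rate at most

$$\frac1{w_j}+\frac\Gamma{\rho_j}\le\frac{1+(2-\eta)\Gamma}{w_j}.$$

So $\Phi$ grows by at most $2+3(2-\eta)\Gamma$ times the growth in total wear, and that growth is at most $\frac32Mc_i$. Evaluating $i$ adds at most $3Mc_i$. In all, $\Phi$ increases by at most

$$\big(6+\tfrac92(2-\eta)\Gamma\big)Mc_i.$$

**A missed iteration.** We claim that $\Phi$ decreases by at least $\mu c_i$. During the move, Condition 1 and (6) show that for paired $j$, the sum $p_j+y_j$ changes at rate at most

$$\frac1{w_j}-\frac{\Gamma\gamma}{\rho_j}=\frac1{w_j}-\frac1{\eta\rho_j}\le0.$$

Thus no $P_j$ increases, and the move decreases $\Phi$ by at least the growth in total wear.

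Let $p$ and $y$ be the values of $p_i$ and $\Gamma(D+\nu_i)/\rho_i$ when the move ends. The evaluation makes $i$ paired and sets $p_i=0$ and $P_i=\min\{M,y\}$. It does not increase $P_i$, so it increases $\phi_i$ by at most $p\le M$. There are three cases.

- *The move stopped early.* Then $\Phi$ has decreased by at least $\frac32Mc_i-Mc_i=\frac12Mc_i$.
- *The route was completed and $i$ was unpaired.* Condition 2 gives $y\le\Gamma R\le M/2$. The evaluation lowers $\phi_i$ from at least $2M$ to at most $\frac32M$.
- *The route was completed and $i$ was paired.* Again $y\le M/2$, and Condition 3 gives $p\ge\min\{\theta,M\}$. The evaluation lowers $\phi_i$ by

$$3\min\{M-y,\ p\}-p\ \ge\ \min\{\tfrac32M-p,\ 2p\}\ \ge\ \mu.$$

This proves the claim.

**Summing.** Initially $\phi_j=2M$ for all $j$, and $\phi_j$ never changes if $j$ is never selected. For each coordinate that is selected, the rival pays at least $c_j$, either to evaluate it or to compute its first update. So over the whole run, $\Phi$ falls by at most $2M\cdot\mathrm{OPT}_\eta$.

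Let $X$ be the sum of $c_{i_t}$ over missed iterations. The bounds above give

$$\mu X\le\big(8+\tfrac92(2-\eta)\Gamma\big)M\cdot\mathrm{OPT}_\eta.$$

Each iteration that Algorithm 1 does not skip costs it at most $2c_i$. Such an iteration is either missed or also computed by the rival. The total cost is therefore at most $2(X+\mathrm{OPT}_\eta)$. ∎

### B.3. Applying the lemma to DriftCD

We use one geometric fact. Suppose $\mathbf z$ moves straight toward $\mathbf r$ while $d\le\alpha e$, where $\alpha<1$. The angle between $\mathbf r-\mathbf z$ and $\hat{\mathbf z}-\mathbf z$ is then at most $\arcsin\alpha$. So $D$ decreases at rate at least $\sqrt{1-\alpha^2}$.

Let $\eta=9/10$ and consider a missed iteration.

1. By (4) and (5), $d<\rho_i/10<w/9$. While $\mathbf z$ moves, $e\ge w/5$, so $d\le\frac35e$. We may take $\gamma=4/5$.
2. At the end of the route, $D+\nu_i\le e+2\nu_i\le w/5+\rho_i/5\le\frac{21}{50}\rho_i$. We may take $R=21/50$.
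3. By (7) and $s_i(\mathbf z)\ge w-e$, the end of the route has $\ell_i>w/2-e\ge3w/10$. By (4) and (6), $w>\frac9{11}w_i$. We may take $\theta=27/110$.

Then $\Gamma=25/18$, $2\Gamma R=7/6\le M$, and $\mu=27/55$. The ratio in Lemma B.1 is $2+\frac{119}4\cdot\frac{22}9<75$. ∎

## C. Proof of Theorem 3.1

We verify the three conditions of Lemma B.1 in a missed iteration.

**Condition 1 holds with $\gamma=\eta/16$.** During the first leg, $e\ge2w/\eta>2\rho_i>2d$ by (4) and (5). The fact in §B.3 gives a rate of at least $\sqrt3/2$.

Now suppose the second leg is taken, and let $\mathbf z$ and $e$ denote their values at its start. The function

$$h(\mathbf v)=\|\mathbf v-\mathbf r\|-(1-\eta/2)\,s_i(\mathbf v)$$

is convex, and $\mathbf g$ is a subgradient of $h$ at $\mathbf z$. The condition for taking the leg and (5) give, respectively,

$$h(\mathbf z)\ge e-\frac{1-\eta/2}{1-\eta/4}\,e\ge\frac{\eta e}4,\qquad h(\hat{\mathbf z})\le d-\frac{1-\eta/2}{1-\eta}\,d\le-\frac{\eta d}4.$$

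By convexity, $\langle\mathbf g,\mathbf z-\hat{\mathbf z}\rangle\ge\eta(e+d)/4$. Recall that $\|\mathbf g\|\le2$ and that the leg has length $\eta e/16$. Every point $\mathbf z'$ on the leg therefore satisfies

$$\Big\langle-\frac{\mathbf g}{\|\mathbf g\|},\ \hat{\mathbf z}-\mathbf z'\Big\rangle\ge\frac{\eta(e+d)}8-\frac{\eta e}{16}\ge\frac{\eta(e+d)}{16}.$$

The rate at which $D$ decreases is the left side divided by $D$. So $D$ decreases throughout the leg and remains at most $e+d$. The rate is therefore at least $\eta/16$.

**Condition 2 holds with $R=5/\eta$.** At the end of the route, (4) gives

$$\|\mathbf z-\mathbf r\|\le\frac{17}{16}\cdot\frac{2w}\eta\le\frac{17\rho_i}{4\eta}.$$

Also $d+\nu_i\le2(1-\eta)\rho_i\le\rho_i/(2\eta)$. Adding these bounds gives $D+\nu_i\le5\rho_i/\eta$.

**Condition 3 holds with $\theta=\eta^2/96$.** If the second leg is taken, its length alone gives $\ell_i\ge\eta w/48$, because $e\ge w/3$ at its start.

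Otherwise, the route ends with $e<(1-\eta/4)s_i(\mathbf z)$. Together with $s_i(\mathbf z)\ge w-e$, this implies $s_i(\mathbf z)>w/2$. Then (7) gives $\ell_i>\eta s_i(\mathbf z)/8>\eta w/16$.

By (4) and (6), $w>\eta w_i/2$. So in both cases $\ell_i\ge\eta^2w_i/96$.

With these values, $\Gamma=16/\eta^2$, $2\Gamma R=160/\eta^3=M$, and $\mu=\eta^2/48$. Lemma B.1 gives

$$K(\eta)=2+\Big(16+\frac{288}{\eta^2}\Big)\frac{7680}{\eta^5}=O(\eta^{-7}).\qquad∎$$

## D. Proofs of the lower bounds

### D.1. Building instances

It is convenient to give each coordinate its own threshold, which may be negative. Take nonzero vectors $\mathbf B_j$, numbers $\lambda_j\in\mathbb R$, a starting point $\mathbf v^{(0)}$, and a finite coordinate sequence. Starting from $\mathbf x=\mathbf 0$, the *model iteration* is

$$\delta=\max\Big\{-x_j,\ \frac{\langle\mathbf B_j,\mathbf v\rangle-\lambda_j}{\|\mathbf B_j\|^2}\Big\},\qquad x_j\leftarrow x_j+\delta,\qquad\mathbf v\leftarrow\mathbf v-\delta\mathbf B_j.$$

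To realize it as an instance of (P), add one dimension and set

$$\mathbf A_j=\big(\mathbf B_j,\ (1-\lambda_j)/H\big),\qquad\mathbf b=(\mathbf v^{(0)},H),\qquad\lambda=1.$$

For $\mathbf r=(\mathbf v,H+\xi)$, we have

$$\langle\mathbf A_j,\mathbf r\rangle-\lambda=\langle\mathbf B_j,\mathbf v\rangle-\lambda_j+(1-\lambda_j)\xi/H.$$

In the variables $(\mathbf x,\mathbf v,\xi)$, a CD iteration is continuous in the state and in $1/H$. At $1/H=0$, it is the model iteration and leaves $\xi=0$. Identify each model point $\mathbf v$ with $(\mathbf v,H)$. Any finite set of strict inequalities among distances and slacks in the model then holds in (P) once $H$ is large. We always take $H$ this large.

Our instances have *drivers*, which move $\mathbf v$, and *probes*, which have positive slack whenever they are selected. The weight of a probe stays exactly zero.

### D.2. Proof of Theorem 3.3

Let $N=\lfloor1/(4\eta)\rfloor\ge2$ and $\rho=1-1/(4N)$. We work in $\mathbb R^{N+1}$ with basis $\mathbf e_0,\dots,\mathbf e_N$. For $\epsilon\in\{\pm1\}^N$ and $t\in[N]$, define

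$$\mathbf o_\epsilon=\frac1N\sum_{u=1}^N\epsilon_u\mathbf e_u,\qquad\mathbf q_t=\frac1N\sum_{u=1}^{t-1}\epsilon_u\mathbf e_u+\epsilon_t\mathbf e_t.$$

Draw $\epsilon$ uniformly. Starting at $\mathbf 0$, the point $\mathbf v$ first tours all $2^N$ points $\mathbf o_{\epsilon'}$ in a fixed order. It then visits $\mathbf q_1,\dots,\mathbf q_N$.

For each step $\mathbf v\to\mathbf v'$ that occurs for some $\epsilon$, include a driver with $\mathbf B_j=\mathbf v-\mathbf v'$ and $\lambda_j=\langle\mathbf B_j,\mathbf v'\rangle$. Selecting this driver at $\mathbf v$ gives $\delta=1$ and performs the step. The problem is thus fixed, and only the coordinate sequence depends on $\epsilon$.

Let $C_0$ be the sum of $c_j$ over all drivers, and let $k=3C_0$. For each sign, include $k$ probes with $\mathbf B_j=\pm\mathbf e_0/\rho$ and $\lambda_j=1$. In (P), these probes have $c_j=1$ and slack exactly $\rho\mp z_0$. All $2k$ probes are selected after each arrival at a point $\mathbf q_t$.

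**A good schedule.** We have

$$\|\mathbf q_t-\mathbf o_\epsilon\|^2=\Big(1-\frac1N\Big)^2+\frac{N-t}{N^2}\le1-\frac1N.$$

Hence $\|\mathbf q_t-\mathbf o_\epsilon\|<1-1/(2N)<\rho^2\le(1-\eta)\rho$. A schedule that refreshes at $\mathbf o_\epsilon$ skips every probe under test (3). Counting its two refreshes and the driver updates,

$$\mathrm{cost}_\eta\le2(2k+C_0)+C_0=5k=:C.$$

**Online schemes.** Condition on everything that happens before the driver leading to $\mathbf q_t$ is selected, and let $\mathbf z$ be the scheme's reference at that moment. The two groups of probes have slacks that sum to $2\rho$. By (1), all probes in one group satisfy $\sigma_j-\ell_j\le\rho$.

The sign $\epsilon_t$ is still uniform, and the two possible next residuals are more than $2\rho$ apart. With probability at least $1/2$, the next residual $\mathbf r$ has $\|\mathbf r-\mathbf z\|>\rho$. Then (2) fails for the whole group. Moving cannot change this, since moves never decrease $\|\mathbf r-\mathbf z\|+\ell_j$. The scheme must evaluate or compute each of these $k$ probes in this round.

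Summing over the $N$ rounds, the expected cost is at least $kN/2=CN/10\ge C/(80\eta)$. ∎

### D.3. Proof of Theorem 6.1

Let $k\ge2$ and $m=2k+4$. We use the following coordinates in $\mathbb R^2$.

| Name | $\mathbf B_j$ | $\lambda_j$ | Role |
|---|---|---|---|
| $U$ | $(0,-1)$ | $-4$ | sets $v_2=4$ |
| $V$ | $(0,1)$ | $0$ | sets $v_2=0$ |
| $E$ | $(-1,0)$ | $-1$ | sets $v_1=1$ |
| $W$ | $(1,0)$ | $-1$ | sets $v_1=-1$ |
| $Q_\pm$ ($k$ copies each) | $(\mp1,0)$ | $5/2$ | probes with slack $5/2\pm v_1$ |

The drivers act as described because $\mathbf v$ stays in $[-1,1]\times[0,4]$, where $\langle\mathbf B_j,\mathbf v\rangle\ge\lambda_j$ for each of them. In (P), every column has $c_j=2$.

Start at $(0,0)$ and run $k$ epochs in one of the two orders

$$U,\ E,\ V,\ Q_+,\ W,\ Q_-\qquad\text{or}\qquad U,\ E,\ Q_+,\ W,\ Q_-,\ V.$$

The probes $Q_\pm$ are always selected at $(\pm1,h)$, where $h=0$ in the first order and $h=4$ in the second.

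The reference $(0,h)$ is at distance 1 from both of these points and gives every probe slack $5/2$. It therefore passes (3) with $\eta=1/2$. This point is the initial residual if $h=0$, and the residual after one iteration if $h=4$. So some schedule has $\mathrm{cost}_{1/2}\le2\cdot2m+8k\le8m$.

Every other residual, used as a reference, fails on a whole group of probes. At $(\pm1,h)$, the group $Q_\mp$ has slack $3/2$ and is selected at distance 2. At height $4-h$, all probes have slack at most $7/2$ and are selected at distance at least 4.

During iteration 2, StingyCD's reference is either $(0,0)$ or $(0,4)$. The two orders agree up to this point, so an online schedule holds the wrong one with probability $1/2$. All later residuals have $v_1=\pm1$, so the error cannot be corrected. Each epoch then contains a refresh or computes $k$ probes, and so costs at least $2k$. The expected cost is at least $k^2\ge m^2/16$. ∎

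### D.4. Proof of Theorem 6.2

**(a)** Use the first order from §D.3, but start at $(-1,0)$. Now $(0,0)$ is never a residual, so every schedule costs at least $2k^2$. A scheme that moves to $(0,0)$ and evaluates every coordinate shows that $\mathrm{OPT}_{1/2}\le2m+8k$. Theorem 3.1 completes the proof.

**(b)** In $\mathbb R^3$, take drivers $(1,\varphi,0)$ and $(-1,0,0)$, both with threshold 0. Take $k$ *near* probes with threshold $10k$ and $k^2$ *far* probes with threshold $10k^2$, all with $\mathbf B_j=(0,0,1)$. Then $m=k^2+k+2$. Start at $(0,\varphi^{-2},0)$ and run $k^2$ epochs, each of which selects the two drivers and then the probes.

In epoch $u$, the probes are selected at the point

$$\big(0,\ \varphi^{-2}(1+\varphi^2)^{-u},\ 0\big).$$

These points move monotonically along a line. For small enough $\varphi>0$, consecutive points are separated by a distance strictly between $1/2$ and 1.

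Consider a scheme that moves to this point in every epoch. It evaluates the far probes once, in the first epoch, and the near probes once every $k$ epochs. It passes (3) with $\eta=9/10$ on every probe. Hence $\mathrm{OPT}_{9/10}=O(k^2)$, and DriftCD costs $O(m)$ by Theorem 2.2.

At every residual, the near probes have slack $10k$. A fixed reference is within distance $11k$ of the probing point in at most $45k$ epochs. So any $50k$ consecutive epochs of StingyCD contain either a refresh or at least $5k$ epochs in which all near probes are computed. In both cases they cost at least $k^2$. The total is at least $\lfloor k/50\rfloor k^2=\Omega(m^{3/2})$. ∎
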